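# Coalescence Concentration for Autoregressive Sequences: The Exact Worst-Case Variance and a Matching Gaussian Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Matrix-Decoupled Concentration inequality controls a reward with sensitivity vector $\mathbf c$, evaluated on a sequence with causal interdependence matrix $H$, through the variance proxy $\|(I-H)^{-1}\mathbf c\|_2^2$. We ask for the smallest proxy that $(H,\mathbf c)$ can guarantee, and determine it up to a universal constant for every $\mathbf c$ and every $H$ with column sums at most one. Let each position $j$ choose an earlier position $i$ as its parent with probability $H_{ij}$, and let $K_{ij}$ be the probability that the lineages of $i$ and $j$ meet. We prove that the largest possible variance is exactly $\mathbf c^\top K\mathbf c/4$, attained by a model that copies earlier tokens. We also prove a Gaussian tail bound, valid at all deviations, whose proxy is a universal multiple of $\mathbf c^\top K\mathbf c$, and a Bernstein-type bound with the exact leading constant. The improvement over the resolvent proxy is unbounded near the Dobrushin threshold, as we show for lattice dynamics and long-memory generation.

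## 1 Introduction

An autoregressive model samples tokens $X_1,\dots,X_N$ one at a time, and a reward $f(\mathbf X)$ scores the finished sequence. This is the setting of reinforcement learning from human feedback [1]. The reliability of a sampled score is measured by inequalities of the form

$$
\mathbb P\big(|f(\mathbf X)-\mathbb Ef(\mathbf X)|\ge t\big)\le 2\exp(-2t^2/v),
$$

where $v$ is called a variance proxy. For independent tokens and coordinate sensitivities $\mathbf c$, the optimal proxy is $\|\mathbf c\|_2^2$ [2, 3]. For dependent tokens, Li [4] records the direct influence of token $i$ on the prediction of token $j$ in a matrix $H$. His Matrix-Decoupled Concentration (MDC) inequality gives $v=\|\Gamma\mathbf c\|_2^2$, where $\Gamma=(I-H)^{-1}$. This raises an extremal question: **given $H$ and $\mathbf c$, which model fluctuates the most, and by how much?**

Earlier bounds come from transportation inequalities [5, 6] and from martingales with coupling or Wasserstein matrices [7, 8, 9]. They have been developed further for chains of unbounded memory [10] and broadcast models on trees [11]. Paulin [12] improves the dependence on the mixing time of a Markov chain by grouping consecutive variables. Recent work bounds the proxy through moments of a finitary coding [13]. To our knowledge, none of these identifies the worst case for a prescribed pair $(H,\mathbf c)$. There are two obstacles.

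The first is **repeated counting**. The resolvent proxy adds the largest possible variances of the martingale increments, but these cannot all be attained together. A token that transmits much of its past has less room for new randomness. For example, if $f$ depends only on $X_N$, its variance is at most $c_N^2/4$, whereas $\|\Gamma\mathbf c\|_2^2$ can be as large as $Nc_N^2$.

The second is the **absence of a graphical representation**. When tokens are copies of earlier tokens, covariances can be computed by the classical duality between voter models and coalescing random walks [14]. This duality has also been used for concentration of the voter model itself [15]. A general kernel with influence matrix $H$ need not be a mixture of copying rules, and a general reward is not a sum. There is then no dual process to compute with.

We show that coalescing walks govern the general problem nonetheless. The proof hands the tokens along one lineage to an adversary, one at a time, and measures the effect on the exponentially tilted transition kernels. Averaging over lineages charges each pair of them only at its first meeting.

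Our contributions are as follows.

- **Exact variance.** For $\|H\|_1\le1$, the maximum variance over all alphabets, kernels and rewards is $V/4$. Here $V=\mathbf c^\top K\mathbf c$, and $K$ is computed from $H$ by a triangular recursion.
- **Matching tails.** The optimal sub-Gaussian proxy lies between $V$ and $1100V$. A Bernstein-type bound has leading term exactly $V$. A three-token example shows that the sub-Gaussian proxy can strictly exceed $V$.
- **Explicit rates.** We find the optimal order for lattice dynamics at the Dobrushin threshold. For stationary influence profiles, we improve the variance constant of [4, 10] by an explicit and optimal factor.

## 2 Problem Setup and Preliminaries

Let $\mathcal A$ be a finite alphabet and $[N]=\{1,\dots,N\}$. Kernels $p_j(\cdot\mid x_{1:j-1})$, defined for every history, determine the law $\mathbb P(x)=\prod_jp_j(x_j\mid x_{1:j-1})$ of $\mathbf X$. Fix a nonnegative, strictly upper-triangular matrix $H$ and a nonzero vector $\mathbf c\ge0$.

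**Condition 2.1 (Causal Influence).** We have $\|H\|_1:=\max_j\sum_iH_{ij}\le1$, and for all $j$ and all $x,y\in\mathcal A^{j-1}$,

$$
d_{\rm TV}\big(p_j(\cdot\mid x),p_j(\cdot\mid y)\big)\le\sum_{i<j}H_{ij}\mathbf 1_{\{x_i\ne y_i\}}.
$$

By the triangle inequality, the display says exactly that $H$ dominates the interdependence matrix of [4] entrywise. The column-sum bound holds in all the applications of [4]: Markov chains, causal trees and sub-critical language models. We also allow the critical value $\|H\|_1=1$.

**Condition 2.2 (Sensitivity).** For all $x,y\in\mathcal A^N$, we have $|f(x)-f(y)|\le\sum_jc_j\mathbf 1_{\{x_j\ne y_j\}}$.

Throughout, we write

$$
\psi(\lambda)=\log\mathbb Ee^{\lambda(f-\mathbb Ef)},\qquad \mathbf b=\Gamma\mathbf c,\qquad c(S)=\sum_{j\in S}c_j,\qquad H(S,j)=\sum_{i\in S}H_{ij}.
$$

Relative entropy is denoted by $\mathrm{KL}$. We use Hoeffding's lemma [2]: if $Y$ takes values in an interval of length $\ell$, then $\log\mathbb Ee^{Y-\mathbb EY}\le\ell^2/8$.

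Let $v_*(H,\mathbf c)$ be the least $v$ such that $\psi(\lambda)\le\lambda^2v/8$ for all real $\lambda$ and all alphabets, kernels and rewards satisfying the two conditions. The proof of [4, Theorem 3.1] gives $v_*\le\|\Gamma\mathbf c\|_2^2$.

## 3 The Coalescence Framework

### 3.1 The Causal Forest and the Coalescence Matrix

Independently for each $j$, set $\mathrm{par}(j)=i$ with probability $H_{ij}$. With the remaining probability $r_j=1-\sum_iH_{ij}$, set $\mathrm{par}(j)=0$ and call $j$ a root. This defines a random forest on $[N]$, whose probabilities and expectations we denote by $\mathbf P$ and $\mathbf E$. The forest is an auxiliary object and is not coupled with $\mathbf X$.

The *lineage* $\Lambda_j\subseteq[N]$ consists of $j$ and its ancestors, so that $\mathbf P(i\in\Lambda_j)=\Gamma_{ij}$. The mass of the descendants of a set $S$ is

$$
m(S)=\sum_jc_j\mathbf 1_{\{\Lambda_j\cap S\ne\emptyset\}}.
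$$

We put $m_k=m(\{k\})$, so that $\mathbf Em_k=b_k$.

The *coalescence matrix* is $K_{ij}=\mathbf P(\Lambda_i\cap\Lambda_j\ne\emptyset)$. Conditioning on $\mathrm{par}(j)$ gives

$$
K_{jj}=1,\qquad K_{ij}=K_{ji}=\sum_{l<j}K_{il}H_{lj}\quad(i<j). \tag{1}
$$

Our two parameters are

$$
V=\mathbf c^\top K\mathbf c=\mathbf E\sum_Cc(C)^2=\sum_kr_k\,\mathbf Em_k^2,\qquad \rho=\max_{k:\,b_k>0}\frac{\mathbf Em_k^2}{b_k}, \tag{2}
$$

where $C$ runs over the trees of the forest.

Two lineages move independently until they meet. Hence $K_{ij}$ is the probability that two independent lineages intersect, whereas $(\Gamma^\top\Gamma)_{ij}$ is their expected number of intersections. This is the repeated counting described in Section 1.

The two quadratic forms can also be compared algebraically. By (1), $K(I-H)$ is lower triangular. Therefore $(I-H)^\top K(I-H)$ is lower triangular and symmetric, hence diagonal. It follows that

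$$
V=\sum_kD_k(\Gamma\mathbf c)_k^2,\qquad D_k=1-\sum_{i,l}H_{ik}K_{il}H_{lk}\in\big[1-\|H\|_1^2,\,1\big]. \tag{3}
$$

Finally, the *copying model* has alphabet $\{0,1\}$ and

$$
p_j(1\mid x)=\frac{r_j}2+\sum_{i<j}H_{ij}x_i,\qquad f(x)=\sum_jc_jx_j.
$$

It satisfies both conditions. It can be sampled by giving each tree an independent fair bit, so its variance is $V/4$.

### 3.2 Coalescence Concentration Theorem

**Theorem 3.1 (Coalescence Concentration).** *Assume Conditions 2.1 and 2.2.*

*(i) We have $\operatorname{Var}f(\mathbf X)\le V/4$, with equality for the copying model.*

*(ii) For all real $\lambda$, we have $\psi(\lambda)\le1100\,\lambda^2V/8$. Consequently, for all $t>0$,*

$$
\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp\Big(-\frac{2t^2}{1100\,V}\Big).
$$

*(iii) For all $t>0$,*

$$
\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp\Big(-\frac{2t^2}{V+8000\,\rho t}\Big).
$$

*Proof sketch.* The complete proof is in the Appendix. We have not optimized the numerical constants.

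*Step 1: Adversarial Tokens.* Let an adversary choose the tokens in a set $A$ so as to minimize the expectation of $e^{\lambda f}$. The effect of this intervention is bounded by an exponential moment of $m(A)$.

*Step 2: Telescoping Along Lineages.* Let $Q\propto e^{\lambda f}\mathbb P$. Enlarging $A$ along a path that ends at $i$ moves the $i$-th kernel of $Q$ to $p_i$. By the chain rule for entropy, each enlargement has a single cost that is shared among all $i$. Averaging over paths and applying Cauchy–Schwarz bounds $\mathrm{KL}(Q\|\mathbb P)$. For $\lambda>0$, this yields

$$
\psi(\lambda)\le\frac{\lambda^2}8\Big(1+\frac12\max_k\log\mathbf Ee^{\lambda m_k}\Big)\sum_kr_k\,\mathbf E\big[m_k^2e^{3\lambda m_k}\big]. \tag{4}
$$

Part (i) follows as $\lambda\to0$.

*Step 3: Small Clusters.* A stopping-time argument controls the exponential moments in (4) when $\lambda\rho\le1/60$. This gives (iii).

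*Step 4: Pruning.* For general $\lambda$, we freeze the tokens at which clusters become too large. This costs $O(\lambda^2V)$, and Step 3 applies to the remaining system. ∎

**Corollary 3.2 (Optimal Proxy).** *For every $H$ with $\|H\|_1\le1$ and every $\mathbf c$,*

$$
V\le v_*(H,\mathbf c)\le1100\,V.
$$

*Proof.* The upper bound is Theorem 3.1(ii). For the lower bound, the copying model has $\psi(\lambda)=\lambda^2V/8+o(\lambda^2)$. ∎

By (3), the MDC proxy is optimal within a factor $(1-\alpha^2)^{-1}$ whenever $\|H\|_1\le\alpha<1$. A gain in order is therefore possible only near the threshold $\|H\|_1=1$.

## 4 Theoretical Comparisons and Structural Optimality

We first consider trees, where $K$ has a product form, and then lattices, where lineages can meet along many routes.

### 4.1 Markov Chains and Causal Trees

Suppose that each column of $H$ has at most one nonzero entry, so that the influence graph is a forest. Then $K_{ij}$ is the product of the entries of $H$ along the undirected path from $i$ to $j$, and is zero if there is no such path.

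For a Markov chain with Dobrushin coefficient $\alpha$, this gives $K_{ij}=\alpha^{|i-j|}$ and $V\le\frac{1+\alpha}{1-\alpha}\|\mathbf c\|_2^2$. The multiplier $(1-\alpha)^{-2}$ of [4, 5] is thus not of optimal order, as Paulin's mixing-time bound [12] already shows.

A tree with one branching point shows that $v_*$ and $V$ need not be equal.

**Proposition 4.1 (A Constant Factor Is Necessary).** *Let $N=3$, $H_{12}=H_{13}=\alpha$, $H_{23}=0$ and $\mathbf c=(0,1,1)^\top$. If $1/\sqrt3<\alpha<1$, then $v_*>V$.*

*Proof.* Here $V=2(1+\alpha^2)$. Let $X_1$ be uniform on $\{-1,1\}$. Given $X_1$, let $X_2,X_3$ be independent signs with mean $\alpha X_1+u$, where $|u|\le1-\alpha$. Put $f=(X_2+X_3)/2$. Both conditions hold, and

$$
\psi(2s)=\log\big[(\cosh s+u\sinh s)^2+\alpha^2\sinh^2s\big]-2us.
$$

For small $s>0$, choose $u=-(\alpha^2+\frac13)s$. Taylor expansion gives

$$
\psi(2s)=(1+\alpha^2)s^2+\Big(\frac{\alpha^4}2-\frac1{18}\Big)s^4+O(s^6).
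$$

The first term equals $(2s)^2V/8$, and the second is positive. ∎

### 4.2 Lattice Dynamics at the Dobrushin Threshold

Arrange the variables in layers $0,\dots,T$, with $T\ge2$. Each layer is a $d$-dimensional discrete torus with $n$ sites and side length greater than $4T$. Layer $0$ has independent coordinates. Each later site has influence bound $1/(2d)$ from each of its $2d$ neighbours in the preceding layer, and zero from all other sites. The update rules are otherwise arbitrary.

Let $\mathbf c$ equal one on layer $T$ and zero elsewhere. Then every $b_k$ equals one, so the MDC proxy is $n(T+1)$ in every dimension.

**Proposition 4.2 (Dependence on the Dimension).** *With constants depending only on $d$,*

$$
v_*\asymp\begin{cases}n\sqrt T,&d=1,\\ nT/\log T,&d=2,\\ nT,&d\ge3.\end{cases}
$$

*Proof.* The difference of two independent lineages is a simple random walk $(W_t)$ observed at even times. Summing the meeting probability over the initial displacement gives $V=nR_T$, where $R_T$ is the expected number of distinct points among $W_0,W_2,\dots,W_{2T}$. By the condition on the side length, $R_T$ can be computed on $\mathbb Z^d$.

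Let $G_T=\sum_{t=0}^T\Pr(W_{2t}=0)$. Grouping visits according to the first visit to each point gives $T+1\le R_TG_T\le2T+1$. Since $\Pr(W_{2t}=0)\asymp(1+t)^{-d/2}$, the claim follows from Corollary 3.2. ∎

In dimension two the whole gain is logarithmic. It is visible because Theorem 3.1 loses only a universal constant.

## 5 Application to Large Language Models

For a language model, $\mathcal A$ is the vocabulary, $p_j$ is the next-token distribution and $f$ is a sequence-level reward. Condition 2.1 is an assumption on the model, which we do not claim for any particular trained network.

### 5.1 Reward Gain Under an Entropy Budget

Fine-tuning commonly penalizes the relative entropy from a reference model [1]. The parameter $V$ determines how much reward a small budget can gain in the worst case.

**Proposition 5.1 (Reward Gain).** *Under Conditions 2.1 and 2.2, every law $Q$ on $\mathcal A^N$ satisfies*

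$$
|\mathbb E_Qf-\mathbb Ef|\le\sqrt{550\,V\,\mathrm{KL}(Q\|\mathbb P)}.
$$

*For no pair $(H,\mathbf c)$ can $550$ be replaced by a number below $1/2$.*

*Proof.* Jensen's inequality gives $\lambda(\mathbb E_Qf-\mathbb Ef)\le\mathrm{KL}(Q\|\mathbb P)+\psi(\lambda)$. Apply Theorem 3.1(ii) and optimize in $\lambda$. In the copying model, the law $Q\propto e^{\lambda f}\mathbb P$ has gain $\lambda V/4+o(\lambda)$ and relative entropy $\lambda^2V/8+o(\lambda^2)$, which proves the last assertion. ∎

**Remark 5.2 (Sparse Rewards).** For a terminal reward, $V=c_N^2$ for every $H$. This agrees with Hoeffding's lemma applied directly to $f$, so the factor $(1-\alpha)^{-2}$ in [4, Proposition 5.2] is unnecessary. Dependence matters once two positions are scored. If $\mathbf c$ is supported on $\{i,j\}$, then $V=c_i^2+c_j^2+2c_ic_jK_{ij}$.

### 5.2 Stationary Influence Profiles

Suppose that $H_{ij}=\varphi_{j-i}$ and $\alpha:=\sum_{n\ge1}\varphi_n<1$. The proxy in [4, Corollary 3.2] and [10, Theorem 3.1] is $\|\mathbf c\|_2^2/(1-\alpha)^2$, whatever the shape of $\varphi$. Define

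$$
u_0=1,\qquad u_n=\sum_{l=1}^n\varphi_lu_{n-l},\qquad U=\sum_{n\ge0}u_n^2.
$$

Note that $U>1$ unless $H$ is generated by the zero profile.

**Proposition 5.3 (Optimal Constant for a Given Profile).** *For every $\mathbf c$,*

$$
V\le\frac{\|\mathbf c\|_2^2}{(1-\alpha)^2U}.
$$

*For $\mathbf c=\mathbf 1$, the ratio of the two sides tends to one as $N\to\infty$, and $\rho\le(1-\alpha)^{-2}$.*

*Proof.* We use a renewal computation of the kind found in [16]. Build the forest on all of $\mathbb Z$, and let $\bar K_n$ be the probability that the lineages of $0$ and $n$ meet. Then $K_{ij}\le\bar K_{j-i}$, and $K_{i,i+n}\to\bar K_n$ as $i\to\infty$.

Two independent lineages have on average $\sum_lu_lu_{l+|n|}$ common points. Conditioning on their first meeting shows that this number is $\bar K_nU$. Since $\sum_nu_n=(1-\alpha)^{-1}$, we obtain $\sum_{n\in\mathbb Z}\bar K_n=(1-\alpha)^{-2}/U$. The inequality follows from $2c_ic_j\le c_i^2+c_j^2$, and the limit from dominated convergence.

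Splitting two lineages at their first meeting also gives $\mathbf Em_k^2\le\sum_{l\ge k}\Gamma_{kl}b_l^2$. For $\mathbf c=\mathbf 1$ and $l\ge k$, we have $b_l\le b_k\le(1-\alpha)^{-1}$. This proves the bound on $\rho$. ∎

For a fixed profile, $\mathbf c=\mathbf 1$ and $t=o(N)$, Theorem 3.1(iii) therefore multiplies the tail exponent of [4, 10] by $U-o(1)$.

**Remark 5.4 (Power-Law Memory).** Fix $\gamma\in(0,1)$ and let $\sum_n\varphi_nz^n=\alpha(1-(1-z)^\gamma)$, so that $\varphi_n$ decays like $n^{-1-\gamma}$. Put $\epsilon=1-\alpha\le1/2$. Parseval's identity and $\operatorname{Re}(1-e^{is})^\gamma\ge0$ give $U\asymp\int_0^\pi(\epsilon^2+s^{2\gamma})^{-1}ds$. For $\mathbf c=\mathbf 1$ and large $N$, the optimal proxy per token thus has order

$$
\epsilon^{-1/\gamma}\quad(\gamma>\tfrac12),\qquad \frac{\epsilon^{-2}}{\log(1/\epsilon)}\quad(\gamma=\tfrac12),\qquad \epsilon^{-2}\quad(\gamma<\tfrac12).
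$$

The resolvent bound has the right order exactly when $\gamma<1/2$.

## 6 Conclusion and Future Work

Among all autoregressive models with a given influence matrix of column sums at most one, copying maximizes the variance. Its variance also determines the optimal Gaussian bound up to a universal factor. Three questions remain open.

1. **The Best Constant.** The supremum of $v_*/V$ lies in $(1,1100]$. We expect the upper bound to be far from the truth.
2. **Larger Column Sums.** The MDC inequality remains valid when $\|H\|_1>1$, but the forest is then undefined. We do not know the extremal model in that range.
3. **Typical Influences.** Our matrix $H$ bounds influence over all histories. A version based on typical histories would be more useful for trained models.

## Appendix: Proof of Theorem 3.1

Since $-f$ also satisfies Condition 2.2, it suffices to treat $\lambda>0$ and upper tails.

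### A.1 Adversarial Tokens

For $A\subseteq[N]$, define functions $L_k^A:\mathcal A^k\to\mathbb R$ by $L_N^A=\lambda f$ and

$$
L_{k-1}^A(x)=\begin{cases}\log\sum_ap_k(a\mid x)\,e^{L_k^A(x,a)},&k\notin A,\\[2pt] \min_aL_k^A(x,a),&k\in A.\end{cases}
$$

The function $L_k^A$ depends on $A$ only through $A\cap(k,N]$. Moreover, $L_k^A\le L_k^\emptyset$ and $L_0^\emptyset=\log\mathbb Ee^{\lambda f}$.

**Lemma A.1.** *(a) For all $B\subseteq[N]$ and $0\le k\le N$,*

$$
0\le L_k^\emptyset-L_k^B\le\log\mathbf Ee^{\lambda m(B)}.
$$

*(b) If $k\ge1$ and $A\subseteq(k,N]$, then for all $x\in\mathcal A^{k-1}$ and $a,a'\in\mathcal A$,*

$$
L_k^A(x,a)-L_k^A(x,a')\le\log\mathbf Ee^{\lambda(m(A\cup\{k\})-m(A))}.
$$

*Proof.* Fix $A\subseteq B$. Given $k$ and $S\subseteq[k]$, set $\eta_0=0$ and $\eta_j=\mathbf 1_S(j)$ for $1\le j\le k$. For $j>k$, set

$$
\eta_j=0\ \ (j\in A),\qquad \eta_j=1\ \ (j\in B\setminus A),\qquad \eta_j=\eta_{\mathrm{par}(j)}\ \ (j\notin B).
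$$

Let $\Psi_k(S)=\mathbf E\exp(\lambda\sum_{j=1}^Nc_j\eta_j)$, which is increasing in $S$. We claim that

$$
e^{L_k^A(x)-L_k^B(y)}\le\Psi_k(S)\quad\text{whenever }x,y\in\mathcal A^k\text{ agree outside }S. \tag{5}
$$

For $k=N$ this is Condition 2.2. Assume it at level $k$, and let $x,y\in\mathcal A^{k-1}$ agree outside $S\subseteq[k-1]$. Put

$$
u(a)=e^{L_k^A(x,a)},\quad v(a)=e^{L_k^B(y,a)},\quad \Psi^0=\Psi_k(S),\quad \Psi^1=\Psi_k(S\cup\{k\}).
$$

The induction hypothesis gives $u\le\Psi^0v$ and $u\le\Psi^1\min v$. There are three cases.

If $k\in A$, then $\min u\le\Psi^0\min v$ and $\Psi_{k-1}(S)=\Psi^0$.

If $k\in B\setminus A$, then $\sum_ap_k(a\mid x)u(a)\le\Psi^1\min v$ and $\Psi_{k-1}(S)=\Psi^1$.

If $k\notin B$, let $p=p_k(\cdot\mid x)$, $p'=p_k(\cdot\mid y)$ and $\varepsilon=d_{\rm TV}(p,p')\le H(S,k)$. Then

$$
\begin{aligned}
\sum pu&\le\Psi^0\sum(p\wedge p')v+\varepsilon\Psi^1\min v\\
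&\le\Psi^0\sum p'v+\varepsilon(\Psi^1-\Psi^0)\min v\\
&\le\big[\Psi^0+H(S,k)(\Psi^1-\Psi^0)\big]\sum p'v.
\end{aligned}
$$

The bracket equals $\Psi_{k-1}(S)$. This proves (5).

For (a), take $A=S=\emptyset$, so that $\sum_jc_j\eta_j\le m(B)$. For (b), take $B=A$ and $S=\{k\}$. Then $\eta_j=1$ exactly when $\Lambda_j$ contains $k$ and avoids $A$. ∎

### A.2 Telescoping Along Lineages

We use the Hellinger metric, normalized by $\mathsf h(q,p)^2=2\sum_a\big(\sqrt{q(a)}-\sqrt{p(a)}\big)^2$.

**Lemma A.2.** *If $p,q$ are probability vectors with $e^{-\ell}p\le q\le e^\ell p$, then*

$$
\frac{\mathsf h(q,p)^2}{1+\ell}\le\mathrm{KL}(q\|p)\le\Big(1+\frac\ell2\Big)\mathsf h(q,p)^2.
$$

*Proof.* On the common support put $s=\sqrt{q/p}$. Then $\mathrm{KL}(q\|p)=\sum p\,\phi(s)$, where $\phi(s)=2s^2\log s-s^2+1$. We have $\phi(1)=\phi'(1)=0$ and $\phi''(s)=4+4\log s$. Taylor's formula gives $\phi(s)=2(s-1)^2(1+\xi)$ with $|\xi|\le\ell/2$. This proves the upper bound. It also proves the lower bound for $\ell\le1$, since then $1-\ell/2\ge1/(1+\ell)$. For $\ell>1$, use $\log s\ge1-1/s$ to get $\phi(s)\ge(s-1)^2$. ∎

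**Paths.** A *path* is a nonempty set $\pi=\{j_0>\dots>j_n\}\subseteq[N]$. Its end is $\underline\pi=j_n$, and we write $\pi^-=\pi\setminus\{\underline\pi\}$. The relation $\pi\preceq\sigma$ means that $\pi$ is an initial segment of $\sigma$ in decreasing order. Define

$$
w(\pi)=c_{j_0}\prod_{s=1}^nH_{j_sj_{s-1}},\qquad \delta(\pi)=m(\pi)-m(\pi^-),
$$

$$
\beta(\pi)=\mathbf E\delta(\pi),\qquad \ell(\pi)=\log\mathbf Ee^{\lambda\delta(\pi)}.
$$

The paths ending at $i$ have total weight $b_i$. Those among them that extend $\pi$ have total weight $w(\pi)\Gamma_{i\underline\pi}$. Also, $\beta(\pi)$ is the total weight of the paths that end at $\underline\pi$ and avoid $\pi^-$.

Take an ordered pair of paths ending at $i$, and split both at their largest common vertex. The initial segments share only their end, and the two continuations are unconstrained. Therefore

$$
\sum_\pi w(\pi)\beta(\pi)\Gamma_{i\underline\pi}^2=b_i^2. \tag{6}
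$$

We will use (6) as one uses the energy of a flow built from random paths in an electrical network [17].

**Tilted kernels.** Define

$$
q_i^A(a\mid x)=p_i(a\mid x)\,e^{L_i^A(x,a)-L_{i-1}^A(x)}\quad(i\notin A),\qquad q_i^A=p_i\quad(i\in A).
$$

Let $Q_k^A$ be the law on $\mathcal A^k$ generated by $q_1^A,\dots,q_k^A$. Then $Q:=Q_N^\emptyset$ is proportional to $e^{\lambda f}\mathbb P$. If $A\subseteq(k,N]$, the density of $Q_k^A$ with respect to the law of $X_{1:k}$ is $e^{L_k^A-L_0^A}$. In that case Lemma A.1(a) gives

$$
Q_k^\emptyset\le\mathbf E\big[e^{\lambda m(A)}\big]\,Q_k^A. \tag{7}
$$

Averaging over the history under $Q$, define nonnegative numbers $s_i$ and $s_i(\pi)$ by

$$
s_i^2=\mathbb E_Q\,\mathsf h(q_i^\emptyset,p_i)^2,\qquad s_i(\pi)^2=\mathbb E_Q\,\mathsf h\big(q_i^{\pi^-},q_i^\pi\big)^2\quad(i\le\underline\pi).
$$

**The cost of one enlargement.** Fix $\pi$, and write $k=\underline\pi$, $A=\pi^-$, $\ell=\ell(\pi)$ and $\delta=\delta(\pi)$. Put

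$$
g_k(x,a)=L_k^A(x,a)-\min_{a'}L_k^A(x,a'),\qquad g_i=L_i^A-L_i^\pi\quad(0\le i<k).
$$

The minimum here is $L_{k-1}^\pi(x)$, so the definitions give

$$
q_i^A=e^{g_i-g_{i-1}}q_i^\pi\qquad(1\le i\le k). \tag{8}
$$

By Lemma A.1(b), $g_k$ takes values in $[0,\ell]$. By (8), $e^{g_{i-1}}$ is an average of $e^{g_i}$. Hence every $g_i$ takes values in $[0,\ell]$.

Multiplying (8) over $i$ gives $Q_k^\pi=e^{g_0-g_k}Q_k^A$. By Hoeffding's lemma,

$$
\mathrm{KL}(Q_k^A\|Q_k^\pi)=\mathbb E_{Q_k^A}g_k+\log\mathbb E_{Q_k^A}e^{-g_k}\le\ell^2/8.
$$

Now apply (7), Lemma A.2 and the chain rule for relative entropy:

$$
\sum_{i\le k}s_i(\pi)^2\le\mathbf E\big[e^{\lambda m(A)}\big](1+\ell)\sum_{i\le k}\mathbb E_{Q_k^A}\mathrm{KL}(q_i^A\|q_i^\pi)\le\mathbf E\big[e^{\lambda m(A)}\big]\frac{(1+\ell)\ell^2}8.
$$

By $e^x-1\le xe^x$ and Cauchy–Schwarz,

$$
(1+\ell)\ell^2\le(e^\ell-1)^2\le\lambda^2\big(\mathbf E[\delta e^{\lambda\delta}]\big)^2\le\lambda^2\beta(\pi)\,\mathbf E[\delta e^{2\lambda\delta}].
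$$

We conclude that

$$
\sum_{i\le\underline\pi}s_i(\pi)^2\le\frac{\lambda^2}8\beta(\pi)F(\pi),\qquad F(\pi):=\mathbf E\big[e^{\lambda m(\pi^-)}\big]\,\mathbf E\big[\delta(\pi)e^{2\lambda\delta(\pi)}\big]. \tag{9}
$$

In particular, $s_i(\pi)=0$ whenever $\beta(\pi)=0$.

**Averaging over paths.** If $\sigma$ ends at $i$, then $q_i^\sigma=p_i$. The triangle inequality therefore gives $s_i\le\sum_{\pi\preceq\sigma}s_i(\pi)$. Multiplying by $w(\sigma)$ and summing over such $\sigma$, we get

$$
b_is_i\le\sum_{\pi:\,\underline\pi\ge i}w(\pi)\Gamma_{i\underline\pi}\,s_i(\pi).
$$

If $b_i>0$, Cauchy–Schwarz and (6) yield

$$
s_i^2\le\sum_{\pi:\ \underline\pi\ge i,\ \beta(\pi)>0}\frac{w(\pi)}{\beta(\pi)}\,s_i(\pi)^2.
$$

This also holds if $b_i=0$, because then $\beta(\{i\})=0$ and $s_i=s_i(\{i\})=0$. Summing over $i$ and using (9),

$$
\sum_is_i^2\le\frac{\lambda^2}8\sum_\pi w(\pi)F(\pi). \tag{10}
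$$

For every path $\sigma$ we have $\sum_{\pi\preceq\sigma}\delta(\pi)=m(\sigma)$. Hence

$$
\sum_{\pi\preceq\sigma}F(\pi)\le\mathbf E\big[e^{\lambda m(\sigma)}\big]\,\mathbf E\big[m(\sigma)e^{2\lambda m(\sigma)}\big]\le\mathbf E\big[m(\sigma)e^{3\lambda m(\sigma)}\big],
$$

where the last step uses that increasing functions of one random variable are positively correlated.

The event $\{\Lambda_j=\sigma\}$ depends only on the parents of vertices in $\sigma$, whereas $m(\sigma)$ depends only on the parents of the other vertices. They are therefore independent. On this event, $m(\sigma)=c(C_j)$, where $C_j$ is the tree containing $j$. Since $w(\pi)=\sum_jc_j\mathbf P(\pi\preceq\Lambda_j)$, it follows that

$$
\sum_\pi w(\pi)F(\pi)\le\sum_jc_j\,\mathbf E\big[c(C_j)e^{3\lambda c(C_j)}\big]=\sum_kr_k\,\mathbf E\big[m_k^2e^{3\lambda m_k}\big]. \tag{11}
$$

**Proof of (4) and of part (i).** By (8) with $\pi=\{i\}$, Lemma A.2 applies to $q_i^\emptyset$ and $p_i$ with $\ell=\log\mathbf Ee^{\lambda m_i}$. The chain rule gives

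$$
\mathrm{KL}(Q\|\mathbb P)\le\Big(1+\frac12\max_k\log\mathbf Ee^{\lambda m_k}\Big)\sum_is_i^2.
$$

Write the right side of (4) as $\lambda^2G(\lambda)$, and note that $G$ is nondecreasing. By (10) and (11), $\mathrm{KL}(Q\|\mathbb P)\le\lambda^2G(\lambda)$.

We finish with Herbst's argument [18]. The derivative of $\psi(\lambda)/\lambda$ is $\mathrm{KL}(Q\|\mathbb P)/\lambda^2$, and $\psi(\lambda)/\lambda\to0$ as $\lambda\to0$. Integrating gives $\psi(\lambda)\le\lambda^2G(\lambda)$, which is (4).

Dividing (4) by $\lambda^2$ and letting $\lambda\to0$ gives $\frac12\operatorname{Var}f\le V/8$. The case of equality was checked in Section 3.1. ∎

### A.3 Small Clusters

For $R\subseteq[N]$, define

$$
m_l^R=\sum_jc_j\mathbf 1_{\{l\in\Lambda_j,\ \Lambda_j\cap R\cap(l,N]=\emptyset\}}.
$$

This is the mass that reaches $l$ without first visiting $R$. The next lemma is a disjoint-occurrence estimate in the spirit of [19].

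**Lemma A.3.** *Let $S\subseteq R$, $\theta>0$ and $Y=\sum_{l\notin R}m_l^R\mathbf 1_{\{\mathrm{par}(l)\in S\}}$. Then*

$$
\log\mathbf Ee^{\theta Y}\le\sum_{l\notin R}H(S,l)\big(\mathbf Ee^{\theta m_l^R}-1\big).
$$

*Proof.* For $l\notin R$, let $J_l$ be the set of vertices counted in $m_l^R$ if $\mathrm{par}(l)\in S$, and let $J_l=\emptyset$ otherwise. These sets are disjoint, because for $j\in J_l$ the vertex $l$ is the last one on $\Lambda_j$ before its first visit to $R$.

For nonempty $I$, the event $\{I\subseteq J_l\}$ is a disjoint union of cylinder events. Each cylinder prescribes the lineages from $I$ to $l$ and the parent of $l$, so it fixes parents only of vertices in $J_l$. Cylinders belonging to different $l$ are therefore either incompatible or concern disjoint sets of independent variables. Summing over cylinders gives

$$
\mathbf P(I_l\subseteq J_l\text{ for all }l)\le\prod_l\mathbf P(I_l\subseteq J_l)
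$$

for any sets $I_l$. Now expand $e^{\theta c(J_l)}=\sum_{I\subseteq J_l}\prod_{j\in I}(e^{\theta c_j}-1)$. All coefficients are nonnegative, so

$$
\mathbf Ee^{\theta Y}\le\prod_l\mathbf Ee^{\theta c(J_l)}=\prod_l\Big(1+H(S,l)\big(\mathbf Ee^{\theta m_l^R}-1\big)\Big).
$$

The claim follows from $\log(1+x)\le x$. ∎

Write $\chi(x)=e^x-1-x$.

**Lemma A.4.** *Suppose that $\bar\rho>0$ and $\mathbf Em_k^2\le\bar\rho\,b_k$ for all $k$. Let $\theta=1/(10\bar\rho)$. Then for all $k$,*

$$
\mathbf E\chi(\theta m_k)\le10\,\theta^2\,\mathbf Em_k^2,\qquad\text{and hence}\qquad \mathbf Ee^{\theta m_k}-1\le2\theta b_k.
$$

*Proof.* Note first that $b_k\le\bar\rho$, since $b_k^2\le\mathbf Em_k^2$. We use downward induction on $k$.

For $j\ge k$, let $\mathcal G_j$ be generated by $\mathrm{par}(1),\dots,\mathrm{par}(j)$, and let $S_j=\{i\le j:k\in\Lambda_i\}$. Then

$$
m_k=c(S_j)+\sum_{l>j}m_l\mathbf 1_{\{\mathrm{par}(l)\in S_j\}},\qquad M_j:=\mathbf E[m_k\mid\mathcal G_j]=c(S_j)+\sum_{l>j}H(S_j,l)\,b_l.
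$$

Lemma A.3 with $R=[j]$, together with the induction hypothesis for $l>j$, gives

$$
\mathbf E[e^{\theta m_k}\mid\mathcal G_j]\le e^{2\theta M_j}. \tag{12}
$$

The martingale starts at $M_k=b_k\le\bar\rho$ and ends at $M_N=m_k$. Its increments satisfy

$$
M_j-M_{j-1}=b_j\big(\mathbf 1_{\{j\in S_j\}}-H(S_{j-1},j)\big)\le\bar\rho.
$$

Let $\tau$ be the first $j$ with $\theta M_j>1$, and let $\tau=\infty$ if there is none. Doob's inequality gives $\mathbf P(\tau<\infty)\le\theta^2\mathbf Em_k^2$. On $\{\tau<\infty\}$ we have $\theta M_\tau\le1.1$. On $\{\tau=\infty\}$ we have $\theta m_k\le1$, and so $\chi(\theta m_k)\le(e-2)\theta^2m_k^2$. Applying (12) at time $\tau$, we obtain

$$
\mathbf E\chi(\theta m_k)\le(e-2+e^{2.2})\,\theta^2\,\mathbf Em_k^2\le10\,\theta^2\,\mathbf Em_k^2.
$$

The second assertion follows because $10\theta^2\bar\rho=\theta$. ∎

**Lemma A.5.** *Under the hypothesis of Lemma A.4, for $0<\lambda\le1/(60\bar\rho)$,*

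$$
\psi(\lambda)\le\frac{\lambda^2V}8\,(1+2000\,\lambda\bar\rho).
$$

*Proof.* Put $u=3\lambda/\theta=30\lambda\bar\rho\le1/2$. For $x\ge0$,

$$
x^2(e^{ux}-1)=\sum_{n\ge3}n(n-1)u^{n-2}\frac{x^n}{n!}\le6u\,\chi(x).
$$

Taking $x=\theta m_k$ and using Lemma A.4 gives $\mathbf E[m_k^2e^{3\lambda m_k}]\le(1+1800\lambda\bar\rho)\,\mathbf Em_k^2$. By Jensen's inequality,

$$
\log\mathbf Ee^{\lambda m_k}\le\frac\lambda\theta\log\mathbf Ee^{\theta m_k}\le2\lambda\bar\rho.
$$

Insert both bounds in (4). The claim follows from (2) and the inequality $(1+y)(1+1800y)\le1+2000y$, valid for $0\le y\le1/60$. ∎

**Proof of part (iii).** Let $a=2000\rho$ and $\lambda=4t/(V+4at)$, so that $\lambda<1/a$. Lemma A.5 with $\bar\rho=\rho$ gives

$$
\psi(\lambda)\le\frac{\lambda^2V}{8(1-a\lambda)}=\frac{\lambda t}2.
$$

By Markov's inequality, the upper tail is at most $e^{-\lambda t/2}=\exp\big(-2t^2/(V+8000\rho t)\big)$. ∎

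### A.4 Pruning

**Proof of part (ii).** Fix $\lambda>0$ and put $\bar\rho=1/(60\lambda)$. Construct a set $Z$ by examining $k=N,N-1,\dots,1$ in turn, and placing $k$ in $Z$ exactly when

$$
\mathbf E(m_k^Z)^2>\bar\rho\,\mathbf Em_k^Z.
$$

This is well defined because $m_k^Z$ depends on $Z$ only through $Z\cap(k,N]$. The set $Z$ is deterministic.

We have $m(Z)=\sum_{k\in Z}m_k^Z$. The vertex sets counted by these terms are disjoint, and each lies in a single tree. Hence $\sum_{k\in Z}(m_k^Z)^2\le\sum_Cc(C)^2$, and

$$
\mathbf Em(Z)\le V/\bar\rho=60\lambda V. \tag{13}
$$

*The frozen system.* Fix $a_0\in\mathcal A$, and let $x^Z$ be obtained from $x$ by replacing its coordinates in $Z$ with $a_0$. For $k\in Z$, let $\tilde p_k$ be the point mass at $a_0$. For $k\notin Z$, let $\tilde p_k(\cdot\mid x)=p_k(\cdot\mid x^Z)$. Put $\tilde f(x)=f(x^Z)$. Tildes will denote the quantities of this system.

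It satisfies Conditions 2.1 and 2.2 once the rows and columns of $H$, and the entries of $\mathbf c$, indexed by $Z$ are set to zero. Its forest is obtained by deleting all edges that touch $Z$. Thus $\tilde V\le V$, and $\tilde m_k=0$ for $k\in Z$. For $k\notin Z$, we have $\tilde m_k=m_k^Z$ and $\tilde r_k=r_k+H(Z,k)$.

By the construction of $Z$, the frozen system satisfies the hypothesis of Lemma A.4. Lemma A.5 then gives

$$
\tilde\psi(\lambda)\le35\,\lambda^2V/8. \tag{14}
$$

If all frozen sensitivities vanish, (14) is trivial.

*The cost of freezing.* In the recursion defining $L^Z$, bound each minimum by the value at $a_0$. Combine this with Lemma A.1(a), applied to $\pm f$ at an arbitrary parameter $s>0$ and with the same set $Z$. We obtain

$$
\log\mathbb Ee^{\pm sf}\le\log\tilde{\mathbb E}e^{\pm s\tilde f}+\log\mathbf Ee^{sm(Z)}.
$$

With the minus sign, dividing by $s$ and letting $s\to0$ gives $\tilde{\mathbb E}\tilde f-\mathbb Ef\le\mathbf Em(Z)$. With the plus sign and $s=\lambda$, we then get

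$$
\psi(\lambda)\le\tilde\psi(\lambda)+\lambda\,\mathbf Em(Z)+\log\mathbf Ee^{\lambda m(Z)}. \tag{15}
$$

It remains to bound the last term. Since $m(Z)=c(Z)+\sum_{l\notin Z}m_l^Z\mathbf 1_{\{\mathrm{par}(l)\in Z\}}$, Lemma A.3 with $R=S=Z$ gives

$$
\log\mathbf Ee^{\lambda m(Z)}\le\lambda\,\mathbf Em(Z)+\sum_{l\notin Z}H(Z,l)\,\mathbf E\chi(\lambda\tilde m_l).
$$

The function $\chi(x)/x^2$ is increasing and $\lambda\le\theta=1/(10\bar\rho)$. So Lemma A.4 gives $\mathbf E\chi(\lambda\tilde m_l)\le10\lambda^2\mathbf E\tilde m_l^2$. As $H(Z,l)\le\tilde r_l$, the sum is at most $10\lambda^2\tilde V\le10\lambda^2V$.

Combining this with (13), (14) and (15),

$$
\psi(\lambda)\le\Big(\frac{35}8+120+10\Big)\lambda^2V\le1100\,\frac{\lambda^2V}8.
$$

Markov's inequality with $\lambda=4t/(1100V)$ gives the tail bound. ∎
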